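# Economic lot-sizing with remanufacturing: one short hardness proof for separate and joint set-ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lot-sizing with remanufacturing asks for a cheapest way to meet known demands from new production and from a known stream of returned products. Retel Helmrich, Jans, van den Heuvel and Wagelmans proved that the problem is NP-hard with separate set-ups and time-invariant costs, and with joint set-ups and time-dependent costs. Their proof consists of an exchange argument, a counting argument and a simulation of one variant by the other. We obtain both results from a single counting inequality, without the exchange argument or the simulation. All cost parameters in our instances are 0, 1 or 2. For joint set-ups, the proof also shows that the problem is NP-hard when the unit manufacturing cost is the only cost that varies over time.

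**Keywords:** Lot-sizing, remanufacturing, reverse logistics, computational complexity

## 1 Introduction

A manufacturer who takes back used products has two ways to serve a customer: make a new item, or restore a returned one. Economic lot-sizing with remanufacturing is a basic deterministic model of this choice in reverse logistics. Demands and returns are given for finitely many periods. New and restored items are interchangeable and are called serviceables. The goal is to meet all demand on time at minimum total set-up, production and holding cost.

The model has two variants (Teunter et al., 2006). In ELSRs, each of the two processes needs its own set-up. In ELSRj, one set-up enables both. Retel Helmrich et al. (2010, Theorems 1 and 3) proved that ELSRs is NP-hard even with time-invariant costs, and that ELSRj is NP-hard when costs may vary over time. This note gives a shorter proof of both statements.

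Their proof has three steps. First, in an ELSRs instance built from PARTITION, production is postponed one unit at a time until no serviceables are held in stock. Second, the set-ups and manufactured units of the resulting plan are counted. Third, ELSRs is simulated by ELSRj, using twice as many periods and infinite unit costs to switch off one process in each period.

We extend the second step so that the other two are not needed. A unit taken from stock is charged twice: once in place of a manufactured unit, and once in place of a set-up. The count then applies to every feasible plan as it stands, and it applies unchanged to a direct reduction from PARTITION to ELSRj. In that reduction all costs are finite, and only the unit manufacturing cost depends on time.

Several authors have studied the complexity of these models. Golany et al. (2001) and Yang et al. (2005) prove NP-hardness for concave costs in a model with disposal. Van den Heuvel (2004) proves it for ELSRs with time-invariant costs. Sim (2024) presents the same instance as Retel Helmrich et al., credits it to van den Heuvel, and also uses an exchange argument. Baki et al. (2014) give a further NP-hardness proof, and Arulselvan et al. (2021) rule out a fully polynomial approximation scheme for the general problem unless P = NP. On the positive side, Teunter et al. (2006) solve ELSRj in $O(T^4)$ time for $T$ periods, with time-invariant costs and no unit production costs. Our step-by-step comparison is with the proofs of Retel Helmrich et al. and Sim; we have not examined the other hardness proofs in full.

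Much of our construction comes from this literature. The ELSRs instance is van den Heuvel's, with holding cost 2 instead of 3. The count of set-ups and manufactured units, and the use of two periods per item for ELSRj, appear in Retel Helmrich et al. A cost bound that is tight only for all-or-nothing lots already appears in the work of Florian et al. (1980) on capacitated lot-sizing. What we add is the direct charging of stock and an ELSRj instance that obeys the same inequality.

Section 2 defines the two problems, Section 3 contains the proofs, and Section 4 concludes.

## 2 The formulation

### 2.1 Separate set-ups

We use the model and notation of Retel Helmrich et al. (2010). Period $t\in\{1,\dots,T\}$ has demand $d_t$ and returns $r_t$, and $D_{t,T}=d_t+\dots+d_T$. The variables and their cost coefficients are as follows.

| Quantity in period $t$ | Variable | Cost coefficient |
|---|---|---|
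| amount manufactured, remanufactured | $x_t^m,\ x_t^r$ | $p_t^m,\ p_t^r$ |
| set-up for manufacturing, remanufacturing | $y_t^m,\ y_t^r$ | $K_t^m,\ K_t^r$ |
| closing stock of serviceables, returns | $I_t^s,\ I_t^r$ | $h_t^s,\ h_t^r$ |

ELSRs is the problem

$$\min\ \sum_{t=1}^T\left(K_t^my_t^m+K_t^ry_t^r+p_t^mx_t^m+p_t^rx_t^r+h_t^sI_t^s+h_t^rI_t^r\right)\tag{1}$$

subject to $I_0^s=I_0^r=0$ and, for all $t$,

$$I_t^s=I_{t-1}^s+x_t^m+x_t^r-d_t,\tag{2}$$

$$I_t^r=I_{t-1}^r+r_t-x_t^r,\tag{3}$$

$$x_t^m\le D_{t,T}\,y_t^m,\qquad x_t^r\le D_{t,T}\,y_t^r.\tag{4}$$

The set-up variables are binary and all other variables are nonnegative. We call a feasible solution a *plan*.

### 2.2 Joint set-ups

ELSRj has one binary variable $y_t$ per period. The two set-up terms in (1) are replaced by $K_ty_t$, and (4) is replaced by

$$x_t^m+x_t^r\le D_{t,T}\,y_t.\tag{5}$$

## 3 Complexity results

The only outside result we use is the NP-completeness of the following problem (Garey and Johnson, 1979, problem SP12).

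**Problem PARTITION:** Positive integers $a_1,\dots,a_n$ with sum $2A$ are given. Decide whether $\sum_{i\in S}a_i=A$ for some $S\subseteq\{1,\dots,n\}$.

Both reductions use the following *common data*:

- $A$ products are returned in period 1 and none later;
- every set-up costs 1;
- $p_t^r=h_t^r=0$ for all $t$.

In each reduction we show that a plan of cost at most $n+A$ exists if and only if such a set $S$ exists. Both instances can be written down in polynomial time.

### 3.1 Lot-sizing with remanufacturing and separate set-ups

**Theorem 1** *ELSRs is NP-hard, even if all cost parameters are time-invariant.*

**Proof** Take the common data, $T=n$, and $d_i=a_i$, $p_i^m=1$, $h_i^s=2$ for all $i$.

Given $S$, obtain $a_i$ in period $i$, by remanufacturing if $i\in S$ and by manufacturing otherwise. This plan uses $n$ set-ups and manufactures $A$ units, so it costs $n+A$.

Conversely, take any plan, let $C$ be its cost, and put

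$$u_i=x_i^r,\qquad v_i=x_i^m,\qquad w_i=I_{i-1}^s,\qquad k_i=y_i^r+y_i^m .$$

These numbers are nonnegative, and (1)–(4) give

- **(a)** $u_i+v_i+w_i\ge a_i$ for all $i$, and $\sum_i u_i\le A$;
- **(b)** $k_i\ge1$ if one of $u_i,v_i$ is positive, and $k_i\ge 2$ if both are;
- **(c)** $C\ge\sum_i(k_i+v_i+2w_i)$.

The rest of the proof uses only these facts. For each $i$ we have $k_i+w_i\ge1$, since either $k_i\geq 1$, or $u_i=v_i=0$ and $w_i\ge a_i\ge1$. Hence

$$C\ \ge\ \sum_i(k_i+w_i)+\sum_i(v_i+w_i)\ \ge\ n+\sum_i(a_i-u_i)\ \ge\ n+A.\tag{6}$$

If $C\le n+A$, equality holds throughout. Then $\sum_iu_i=A$, and for every $i$,

$$k_i+w_i=1\qquad\text{and}\qquad v_i+w_i=a_i-u_i .$$

If $u_i>0$, the first equation and (b) force $v_i=w_i=0$, and the second gives $u_i=a_i$. So $S=\{i:u_i>0\}$ satisfies $\sum_{i\in S}a_i=\sum_i u_i=A$. $\square$

Sorting the $a_i$ beforehand recovers Corollary 2 of Retel Helmrich et al. (2010).

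**Corollary 2** *ELSRs with time-invariant costs is NP-hard even if demand is nondecreasing over time, and also if it is nonincreasing.*

### 3.2 Lot-sizing with remanufacturing and joint set-ups

In the proof above, each demand has three sources, with unit prices 0, 1 and 2, and the two cheaper sources need different set-ups. With joint set-ups, we get the same situation by placing these two sources in consecutive periods.

**Theorem 3** *ELSRj is NP-hard, even if all cost parameters other than $p_t^m$ are time-invariant.*

**Proof** Take the common data, $T=2n$, $h_t^s=1$ for all $t$, and

$$(d_1,\dots,d_T)=(0,a_1,0,a_2,\dots,0,a_n),\qquad (p_1^m,\dots,p_T^m)=(0,2,0,2,\dots,0,2).$$

Given $S$, remanufacture $a_i$ in period $2i$ if $i\in S$, and manufacture $a_i$ in period $2i-1$ otherwise. This plan uses $n$ set-ups and holds $A$ serviceables for one period each, so it costs $n+A$.

Conversely, take any plan, let $C$ be its cost, and put

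$$u_i=x_{2i}^r,\qquad v_i=x_{2i-1}^m+x_{2i-1}^r,\qquad w_i=I_{2i-2}^s+x_{2i}^m,\qquad k_i=y_{2i-1}+y_{2i}.$$

By (2), $u_i+v_i+w_i-a_i=I_{2i}^s\ge0$, and by (3), $\sum_iu_i\le A$. This is (a). Fact (b) follows from (5), because $u_i$ and $v_i$ are produced in different periods. Finally, $I_{2i-1}^s=I_{2i-2}^s+v_i$, so

$$C\ \ge\ \sum_i\left(y_{2i-1}+y_{2i}+I_{2i-2}^s+I_{2i-1}^s+2x_{2i}^m\right)=\sum_i(k_i+v_i+2w_i),$$

which is (c). As shown in the proof of Theorem 1, (a)–(c) and $C\le n+A$ yield a set $S$ with $\sum_{i\in S}a_i=A$. $\square$

Retel Helmrich et al. point out that their ELSRs instance is economically natural: $h_t^s\ge h_t^r$, $p_t^m\ge p_t^r$, and total demand is at least total returns. Both of our instances have these properties. Their ELSRj instance has $p_t^m<p_t^r=\infty$ in even periods, and its costs $p_t^m$, $p_t^r$ and $h_t^s$ all vary over time.

The proofs do not assume that quantities are integral. They remain valid if integrality is imposed, because the plans built from $S$ are integral.

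## 4 Conclusion and further research

Inequality (6) proves NP-hardness both for separate set-ups with time-invariant costs and for joint set-ups with a time-dependent unit manufacturing cost. As in the original proof, the reductions start from PARTITION and establish NP-hardness in the ordinary sense.

The instances of Theorem 3 are close to a tractable class: changing $p_t^m$ from 2 to 0 in the even periods puts them within the scope of the algorithm of Teunter et al. (2006). A natural next step is to classify ELSRj when a holding cost is the only cost that varies over time, a case that our reduction does not cover.
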